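# Shortest Path Routing Is Polynomially Easier under Stochastic and Oblivious Link States than under Adaptive Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online shortest path routing (SPR) with link-level measurements on a network with $n$ links and $k$-hop paths. In the worst case over networks, the optimal regret after $T$ slots is of order $\sqrt{knT}$ whether the links are stochastic, obliviously attacked or adaptively attacked. We prove that on a fixed network these regimes can differ by a power of $n$. On recursive diamond networks of width $w=n/k$, an adaptive attacker forces regret of order $kw^{1/2}\sqrt T$. With stochastic links, even arbitrarily correlated ones, the optimal regret is $kw^{1/4}\sqrt T$. The smaller rate is also optimal against an oblivious attacker when the source may send one extra probe per slot. Without the probe, a polynomial gap remains for horizons between $w$ and nearly $w^2$. These rates hold up to arbitrarily small powers of $w$ and $T$. The source can therefore learn a near-optimal route before it has seen most links even once. Our protocols estimate the shortest path length of a subnetwork by Chebyshev extrapolation from a few of its branches. Finally, without extra probes, no protocol is near optimal on these networks in both the stochastic and the adaptive regime.

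**Index Terms.** Shortest path routing, online learning, combinatorial semi-bandits, oblivious and adaptive attackers, polynomial approximation.

## I. Introduction

A source that routes packets over links of unknown quality must learn while it routes. In each slot it selects a path and measures the links on it. Its regret is its excess delay over the best fixed path. The link states may be benign and random. They may be set in advance by an oblivious jammer, or by an adaptive jammer that watches the traffic.

Zhou, Cheng and Wu [1] sought one protocol that is near optimal in all of these regimes, both in time and in the size of the network. They also studied how extra probing packets speed up learning. Their goal raises a more basic question: *on a given network, how does the optimal regret depend on the regime?*

Existing theory suggests that it does not depend on the regime at all, if one takes the worst instance of each. Mirror descent has regret $O(\sqrt{knT})$ even against adaptive attackers [3]. Stochastic links already force this much on disjoint parallel paths [4]. The rate has a simple meaning. It takes $w=n/k$ slots to see every link once, and the bound becomes useful at that point.

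We show that this picture fails on a natural family of series–parallel networks. Table I gives the rates.

**Table I.** Minimax regret per hop on recursive diamond networks, for $T\ge w$, up to factors $(wT)^{\alpha}$ with $\alpha>0$ arbitrarily small.

| Regime | No extra probe | One extra probe |
|---|---|---|
| Stochastic | $w^{1/4}\sqrt T$ | $w^{1/4}\sqrt T$ |
| Oblivious attack | at most $w^{1/6}T^{2/3}$ | $w^{1/4}\sqrt T$ |
| Adaptive attack | $w^{1/2}\sqrt T$ | $w^{1/2}\sqrt T$ |

Here $w$ is a fixed power of $n$. The contributions are the following.

*1)* We estimate the shortest path length of these networks from about $\sqrt w$ path measurements, although $w$ paths are needed to cover the links.

*2)* We obtain regret about $kw^{1/4}\sqrt T$ in the stochastic regime, and prove that the exponent $1/4$ is optimal (Theorems 2 and 3).

*3)* We extend the speed-up to arbitrary loss sequences fixed in advance (Theorem 5). Adaptive attackers are thus polynomially stronger than oblivious ones, even in the standard model without extra probes.

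*4)* We show that, without extra probes, any protocol attaining the stochastic rate is polynomially suboptimal under adaptive attack (Theorem 4).

Section II reviews related work and Section III sets up the problem. Sections IV and V give the algorithms and results, which are proved in Sections VI and VII. Section VIII concludes.

## II. Related Work

György *et al.* [2] studied adversarial routing with link-level measurements. Audibert *et al.* [3] proved the $O(\sqrt{knT})$ bound, and Kveton *et al.* [4] proved nearly tight stochastic bounds. In these works optimality refers to the worst action set of a given size. Recent work on acyclic networks treats end-to-end feedback [8] and full information [9], with bounded path losses. We know of no earlier network on which the three regimes have polynomially different minimax regrets under link-level feedback.

Zimmert *et al.* [5] combined the $O(\sqrt{knT})$ bound with gap-dependent logarithmic regret. Theorem 4 is consistent with this, because it concerns the worst stochastic instance on a fixed network. Auer and Chiang [6] found a different obstruction: $O(\log T)$ stochastic regret is incompatible with near-$\sqrt T$ *realized* regret against adaptive attackers. Foster *et al.* [7] compare stochastic and adversarial decision making in general. Their bounds allow factors logarithmic in the number of actions, and here that logarithm is larger than the gap we establish.

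Our proofs use several known ideas.

- Chebyshev approximation of the OR function is due to Linial and Nisan [10] and Nisan and Szegedy [11]. Its dual form is bounded indistinguishability [12].
- Polynomial approximation and moment matching are standard for estimating nonsmooth functionals [13].
- An optimal value can be easier to estimate than an optimal policy [14].
- Combining coarse and fine estimates is the idea of multilevel Monte Carlo [15]. Recursions over accuracies appear in planning [16], and our screening step is successive elimination [17].
- The routing layer combines Hedge [18], random abandonment of an expert [19], and bootstrapping over time scales [20].
- The adaptive attacker steers a posterior martingale, as in repeated games with incomplete information [21].

The main new point is that the extrapolation can be repeated at every level of a network, under correlated noise, at a cost per level much smaller than the gain.

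## III. Problem Formulation

### A. Network Model

Fix integers $D$ and $K$. The network $G_0$ is a single link. The network $G_j$ is a series of $K$ *level-$j$ blocks*. Each block consists of $D$ parallel copies of $G_{j-1}$, called its *branches*. We route across $G_d$. Its paths have $k=K^d$ hops, its width is $w=D^d$, and its link set $E$ has size $n=kw$.

For $\mu\in\mathbb R^E$ and a block or copy $H$, let $v_H(\mu)$ be the smallest weight *per hop* of a path across $H$. The value of a block is the minimum over its branches. The value of a copy is the average over its blocks. The *gap* of a path across $H$ is its weight per hop minus $v_H(\mu)$. The gap of a branch is its value minus the value of its block.

### B. Problem Description

In slot $t$ the links have losses $\ell_t\in[-1,1]^E$. All paths have the same length, so this is equivalent to losses in $[0,1]$. The source routes along a path $I_t$ and may probe $M-1$ further paths at no cost. It then observes the loss of each link on these paths. Thus $M=1$ is the standard semi-bandit model. The horizon $T$ is known. As in [1, Eq. (1)] and [3], the regret is

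$$R(T)=\max_{P}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(P)\big),\qquad \ell_t(P)=\sum_{e\in P}\ell_t(e).$$

We use this definition in every regime and do not consider policy regret.

### C. The Three Regimes

*1) Stochastic:* the vectors $\ell_t$ are i.i.d. over time. Different links may be arbitrarily correlated.

*2) Oblivious attack:* the sequence $\ell_1,\dots,\ell_T$ is arbitrary and is fixed in advance.

*3) Adaptive attack:* $\ell_t$ may depend on earlier routes, probes and losses.

Attackers may randomize, so each regime contains the previous one.

### D. Choice of Parameters

Fix $\alpha\in(0,1/20)$ and put

$$r=\Big\lceil\tfrac12\sqrt D\ln 8D\Big\rceil,\qquad A=16(r+1),\qquad L=\big\lceil(64\ln D+10)^{1/\alpha}\big\rceil .$$

Take any $D$ so large that

$$A\le D^{1/2+\alpha/2},\qquad 14L^2\le D^{\alpha/2}. \tag{1}$$

Lemma 2 supplies a small $\eta>0$ and a threshold $K_0$, both depending only on $D$. Take any $K\ge\max\{K_0,1024D\}$. Only $d$ and $T$ grow, so $w$ is a fixed power of $n$. Throughout, $d$ is sufficiently large and $T\ge\sqrt w$. The constants $c_0,C>0$ depend only on $\alpha,D,K$.

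## IV. Single-Path SPR

### A. Estimating a Shortest Path Length

To choose a branch, the source needs the values of the branches. It does not need their shortest paths. We estimate these values in an abstract measurement model.

Let $\mu\in[-1,1]^E$. A procedure makes a sequence of *measurements* with predetermined precisions $x_1,x_2,\dots$. In measurement $i$ it selects a path and sees a reading $\hat\mu_i(e)$ for each link $e$ on it. An array of readings is *admissible* if it is fixed before the procedure tosses its coins and

$$|\hat\mu_i(e)-\mu(e)|\le\eta x_i\quad\text{for all } i,e .$$

The *price* of the procedure is $\sum_i x_i^{-2}$. Up to a logarithmic factor, this will be the number of slots it uses.

The algorithm examines every branch coarsely and only $r\approx\sqrt D$ branches finely. It extrapolates to the minimum with the functions $\Phi_U$ of Lemma 1. The result has small bias and large variance. Averaging over the $K$ blocks reduces the variance for free, since one path crosses all of them.

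> **Algorithm 1: $\mathrm{EST}_j(\varepsilon)$ on a copy of $G_j$**
>
> If $j=0$, make one measurement of precision $\varepsilon$ and return the reading.
>
> Otherwise put $\gamma=\varepsilon/4$. To *call a branch at accuracy $x$* is to run $\mathrm{EST}_{j-1}(x)$ on it with fresh coins. Do the following in all $K$ blocks simultaneously and independently.
>
> 1. *Screening (optional).* All branches start alive. For each $i\ge0$ with $\varepsilon_i:=2^iD\gamma<1$, in decreasing order of $i$, call every branch $2i+1$ times at accuracy $\varepsilon_i$ and take its median output. Kill the branches whose median exceeds the smallest by more than $7\varepsilon_i$.
> 2. Call every branch at accuracy $D\gamma$. Let $\gamma a$ be the smallest output.
> 3. Draw a uniform set $U$ of $r$ branches and call them, in uniformly random order, at accuracy $\gamma$. Let $\gamma y_c$ be the output of branch $c$.
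> 4. The block outputs $\gamma\,\Phi_U(a,y)$.
>
> Return the average of the block outputs. A call to a dead branch is run on a live branch instead, and its output is replaced by $+\infty$.

All blocks use the same sequence of precisions. Their $i$th measurements therefore join into one measurement of a path across the copy.

### B. Performance Results in Different Regimes

*1) Adaptive attack.* Here the classical rate cannot be improved.

**Theorem 1.** *For every $M$ and every protocol, some adaptive attacker forces*

$$R(T)\ge \frac{k}{1024}\min\Big\{T,\sqrt{wT/M}\Big\}.$$

For $M\le2$ and $T\ge w$, this matches the upper bound $O(\sqrt{knT})=O(k\sqrt{wT})$ of [3].

*2) Stochastic regime.* The source runs Algorithm 1 with screening and fixes its route one level at a time.

**Theorem 2.** *With $M=1$, there is a protocol whose regret on every stochastic instance satisfies*

$$R(T)\le C\,k\,w^{1/4+\alpha}\sqrt{T\ln T}.$$

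**Theorem 3.** *For every $M$ and every protocol, some stochastic instance with independent links gives*

$$R(T)\ge c_0\,k\,w^{1/4-\alpha}\sqrt{T/M}.$$

*3) Unknown regime.* One protocol cannot attain both optimal rates.

**Theorem 4.** *Let $M=1$. If a protocol has regret at most $R_s$ on every stochastic instance, then some adaptive attacker forces*

$$R(T)\ge 2^{-20}\,kT\min\{1,\ n/R_s\}.$$

Let $T\ge w^2$. A protocol meeting the bound of Theorem 2 then has regret $\Omega(kw^{3/4-\alpha}\sqrt{T/\ln T})$ under adaptive attack. Conversely, a protocol with regret $O(\sqrt{knT})$ under adaptive attack has regret $\Omega(\sqrt{knT})$ on some stochastic instance.

## V. SPR with Probing under Oblivious Attack

Under attack the best branch can change over time. After changing branch, the source must restart its learning inside the new one. The difficulty is to pay for these restarts without losing the gain at every level.

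Consider a block and a time interval $I$. Let $V_c(I)$ be the value of branch $c$ under the weights $\sum_{t\in I}\ell_t$, and let $V(I)=\min_cV_c(I)$. The probes will supply estimates with

$$|\hat V_c(I)-V_c(I)|\le\sigma\sqrt{|I|}, \tag{2}$$

where $\sigma\ge1$ is given in Lemma 4. They are available whenever the block has been on the route throughout $I$. Put $\hat V=\min_c\hat V_c$ and

$$g=(64\ln D+10)L,\qquad B_{j,h}=\sigma(14L^2)^jg^h .$$

> **Algorithm 2: $\mathrm{ROUTE}(j,h)$ on a level-$j$ block, for at most $L^{2h}$ slots**
>
> If $h=0$, take any path. Otherwise put $B=B_{j,h-1}$ and divide time into periods of $L^{2(h-1)}$ slots. Give every branch weight 1. In each period $P$:
>
> 1. For each branch $c$, cut $P$ online into *legs* $J_1,J_2,\dots$. A leg $J$ ends as soon as $\hat V_c(J)-\hat V(J)>3B$, and is then called *full*. Stop cutting after $L$ full legs. Let $m_c\le L$ be the number of full legs. The rest of $P$, possibly empty, is the final leg $J_{m_c+1}$.
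> 2. At the start of $P$, draw a branch $c$ in proportion to the weights, and draw $S$ uniformly from $\{1,\dots,L\}$.
> 3. On each of the first $S$ legs of $c$, route through $c$, starting a fresh $\mathrm{ROUTE}(j-1,h-1)$ in each of its blocks. (If $j=1$, the branch is just a link.) On each later leg, start a fresh $\mathrm{ROUTE}(j,h-1)$ on the whole block.
> 4. At the end of $P$, compute for every $c$, using its own legs,
> $$\hat X_c=\sum_{i\le\min\{m_c+1,L\}}\hat V_c(J_i)+\mathbf 1\{m_c=L\}\hat V(J_{L+1})-\hat V(P).$$
> Let $\lambda_c$ be $\hat X_c$ clipped to $[0,4B(m_c+1)]$. Multiply the weight of $c$ by $\exp(-\lambda_c/(32LB))$.

**Theorem 5.** *With $M=2$, there is a protocol whose regret against every oblivious attacker satisfies*

$$R(T)\le C\,k\,w^{1/4+\alpha}\,T^{1/2+\alpha}.$$

*With $M=1$, there is a protocol whose regret against every oblivious attacker satisfies*

$$R(T)\le C\,k\,w^{1/6+\alpha}\,T^{2/3+\alpha}.$$

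By Theorem 3, the first bound is optimal up to the small powers. The second already separates the attackers in the standard model. At $T=w$ it gives regret $O(kT\,w^{-1/6+2\alpha})$, whereas an adaptive attacker forces $\Omega(kT)$. It also shows that the regret per hop and slot vanishes after $w^{1/2+O(\alpha)}$ slots, when most links have never been observed.

## VI. Proofs for Single-Path SPR

### A. The Estimator

In this subsection, constants in $O(\cdot)$ depend only on $D$. Vectors $y$ lie in $(\mathbb R\cup\{+\infty\})^D$ and have at least one finite entry. Derivatives and distances refer to the finite entries.

**Lemma 1.** *There are functions $\Phi_U(a,y)$, indexed by the $r$-sets $U$ and depending only on $a$ and $(y_c)_{c\in U}$, with the following properties. Write $\Phi$ for their average over $U$.*

*(a) $\Phi_U-a$ and all first and second derivatives of $\Phi_U$ are $O(1)$.*

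*(b) Replacing an entry $y_c\ge a+D+5$ by $+\infty$ does not change $\Phi$.*

*(c) If $|a-\min y|\le D+3$, then $|\Phi(a,y)-\min y|\le2$. If $(a',y')$ satisfies the same condition and has the same infinite entries, then*

$$|\Phi(a,y)-\Phi(a',y')|\le\tfrac32\|y-y'\|_\infty+\frac{|a-a'|}{2D}.$$

*Proof.* Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Let $p(z)=\sum_{|S|\le r}p_S\prod_{c\in S}z_c$ be the multilinear polynomial that agrees on $\{0,1\}^D$ with

$$\mathsf T_r\Big(\frac{D+1-2\sum_c(1-z_c)}{D-1}\Big)\Big/\ \mathsf T_r\Big(\frac{D+1}{D-1}\Big).$$

It equals 1 at the all-ones vector. At every other vertex the numerator lies in $[-1,1]$. The denominator is at least

$$\tfrac12\Big(\frac{\sqrt D+1}{\sqrt D-1}\Big)^r\ge\tfrac12e^{2r/\sqrt D}\ge4D.$$

By multilinearity, $p(z)-\prod_cz_c$ is bounded by $1/(4D)$ on $[0,1]^D$, and its partial derivatives are bounded by $1/(2D)$.

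Define

$$p_U(z)=\sum_{S\subseteq U}\frac{p_S}{\Pr(S\subseteq U')}\prod_{c\in S}z_c,$$

where $U'$ is a uniform $r$-set. The average of $p_U$ is $p$. Fix a $C^2$ distribution function $\theta$ of a law on $[-1,1]$. With $W=D+4$, set

$$\Phi_U(a,y)=a-W+\int_{a-W}^{a+W}p_U\big(\theta(y_1-\tau),\dots,\theta(y_D-\tau)\big)\,d\tau .$$

Parts (a) and (b) are immediate.

For (c), define $\Phi^0$ by the same formula with $\prod_cz_c$ in place of $p_U$. Let the $\xi_c$ be independent with distribution function $\theta$. The integrand of $\Phi^0$ is $\Pr(\min_c(y_c-\xi_c)\ge\tau)$. Hence $\Phi^0(a,y)=\mathbb E\min_c(y_c-\xi_c)$ whenever $|a-\min y|\le W-1$. This expression is within 1 of $\min y$ and is 1-Lipschitz in the sup norm.

Everywhere, $|\Phi-\Phi^0|\le 2W/(4D)\le1$. Each of the $D+1$ partial derivatives of $\Phi-\Phi^0$ is bounded by $1/(2D)$; for the $y_c$ this uses $\int\theta'=1$. Part (c) follows. ∎

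The extrapolation amplifies errors by a large constant. To prevent this from compounding, we show that every call stays very close to a reference number that does not depend on the readings.

**Lemma 2.** *There are $\eta$ and $K_0$, depending only on $D$, such that the following holds for $K\ge K_0$. Run $\mathrm{EST}_j(\varepsilon)$ on a copy $H$, with or without screening, on any admissible array. Let $Z$ be its output.*

*(a) There is a number $z(H,\varepsilon)$, depending only on $H$, $\varepsilon$ and $\mu$, with*

$$|z(H,\varepsilon)-v_H(\mu)|\le\varepsilon,\qquad|\mathbb EZ-z(H,\varepsilon)|\le\eta\varepsilon,\qquad\sqrt{\operatorname{Var}Z}\le\eta^2\varepsilon .$$

*In particular, $\Pr(|Z-v_H(\mu)|>2\varepsilon)\le q:=4\eta^4\le1/(32D)$.*

*(b) The price is at most $A^j/\varepsilon^2$.*

*(c) With screening, the largest gap of a surviving branch in any level-$j$ block has expectation $O(\varepsilon)$. Moreover,*

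$$\sum_ix_i^{-2}\,\mathbb E[\text{gap of the $i$th measured path}]=O(jA^j/\varepsilon).$$

*Proof.* We take $\eta\le1/D$, which gives $q\le1/(32D)$. The tail bound follows from the three inequalities by Chebyshev's inequality. We use induction on $j$. For $j=0$, take $z=\mu(e)$. For $j\ge1$, fix one block.

*Step 1: screening.* Say that stage $i$ *fails* if the median of some live branch differs from its value by more than $2\varepsilon_i$. This requires $i+1$ inaccurate calls out of $2i+1$. Given the past, it has probability at most $D4^iq^{i+1}$. Let $F$ be the largest index of a failed stage, with $F=-1$ if there is none. Then

$$\mathbb E\,4^F=O(1),\qquad \mathbb E\big[2^F\mathbf 1\{F\ge0\}\big]=O(\eta^4). \tag{3}$$

If stage $i$ and all earlier stages succeed, every branch of gap at most $3\varepsilon_i$ survives it, and every survivor has gap at most $11\varepsilon_i$. All gaps are at most 2. So the branches alive during stage $i$ have gap at most $11\varepsilon_{\max\{i,F\}+1}$. Those in the final live set $\mathcal A$ have gap at most $11\varepsilon_{F+1}$. Without screening, let $\mathcal A$ be the set of all branches and put $F=-1$.

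*Step 2: the reference number.* In Steps 2–4 we measure values in units of $\gamma$, so $\varepsilon=4$. Let $v_c$ be the value of branch $c$ and let $v=\min_cv_c$. Put

$$a^\circ=\min_{c\in\mathcal A}z(c,D\gamma),\qquad y^\circ_c=z(c,\gamma)\ \ (c\in\mathcal A),\qquad z_{\mathcal A}=\Phi(a^\circ,y^\circ),$$

with $y_c^\circ=+\infty$ outside $\mathcal A$. By induction $|a^\circ-\min y^\circ|\le D+1$. Lemma 1(c) gives

$$\Big|z_{\mathcal A}-\min_{c\in\mathcal A}v_c\Big|\le3. \tag{4}$$

Let $z_*$ be $z_{\mathcal A}$ for the set of all branches. Define $z(H,\varepsilon)$ as the average of $z_*$ over the blocks. The first inequality of (a) follows from (4).

If $F=-1$, every dead branch has $v_c>v+3D$. Restoring it would not change $a^\circ$, and its entry $y_c^\circ$ would be at least $a^\circ+2D-1\ge a^\circ+D+5$. So $z_{\mathcal A}=z_*$ by Lemma 1(b). If $F\ge0$, then $|z_{\mathcal A}-z_*|=O(2^F)$ by (4) and Step 1. Therefore

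$$\mathbb E|z_{\mathcal A}-z_*|=O(\eta^4). \tag{5}$$

*Step 3: the mean.* Condition on $\mathcal A$, and let $Y=\Phi_U(a,y)$. Let $\bar a$ be the smallest expected output of a call in line 2 of the algorithm. For $c\in\mathcal A$, let $y_{c,i}$ be the expected output of $c$ if it is called in position $i$ of line 3. Put $\bar y_c=r^{-1}\sum_iy_{c,i}$, with $\bar y_c=+\infty$ outside $\mathcal A$. By induction,

$$|\bar a-a^\circ|\le\eta D,\qquad |y_{c,i}-y_c^\circ|\le\eta .$$

Every call in lines 2 and 3 has standard deviation $O(\eta^2)$. By Lemma 1(a), replacing $a$ by $\bar a$, and each $y_c$ by the corresponding $y_{c,i}$, changes the mean of $Y$ by $O(\eta^2)$.

Now expand $\Phi_U(\bar a,\cdot)$ around $\bar y$. Given $U$, each $c\in U$ has a uniform position, so the linear term has mean zero. The remainder is $O(\eta^2)$. Averaging over $U$ gives

$$\mathbb E[Y\mid\mathcal A]=\Phi(\bar a,\bar y)+O(\eta^2).$$

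Since $|\bar a-\min\bar y|\le D+3$, Lemma 1(c) gives $|\Phi(\bar a,\bar y)-z_{\mathcal A}|\le2\eta$. With (5), we get $|\mathbb EY-z_*|\le2\eta+O(\eta^2)$. Fix $\eta$ so small that this is at most $4\eta$. Averaging over blocks gives the second inequality of (a).

*Step 4: the variance.* We have $|Y-a|=O(1)$. By induction and (3), $\mathbb E(a-v)^2=O(1)$. So $\operatorname{Var}Y=O(1)$. The blocks are independent because the array is fixed. Hence $\operatorname{Var}Z=O(1/K)$, which is at most $(4\eta^2)^2$ when $K\ge K_0$. None of the constants depends on $j$, so this proves (a).

*Step 5: price and gaps.* Return to the original units. Let $x$ range over the accuracies of the calls made in one block. Since $\sum_i(2i+1)4^{-i}<3$ and $\sum_i(2i+1)2^{-i}=6$,

$$\sum x^{-2}\le\frac{4/D+r}{\gamma^2}\le\frac A{\varepsilon^2},\qquad\sum x^{-1}\le\frac{7+r}{\gamma}\le\frac A\varepsilon .$$

The first bound proves (b).

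With screening, Step 1 and (3) give the first claim of (c). They also show that a call at accuracy $x$ runs on a branch of expected gap at most $C_1x$, where $C_1=O(1)$. The gap of a path across the block is the gap of its branch plus its gap within the branch. Suppose that the sum in (c) is at most $C_1(j-1)A^{j-1}/x$ for $\mathrm{EST}_{j-1}(x)$. Then a call contributes at most $C_1jA^{j-1}/x$. Summing over calls and averaging over blocks gives $C_1jA^j/\varepsilon$. ∎

### B. The Stochastic Regime

*Proof of Theorem 2.* Let $\mu=\mathbb E\ell_1$ and $\Lambda=2\ln(2nT^2)$. Implement a measurement of precision $x$ by routing on its path for $\lceil\Lambda/(\eta x)^2\rceil$ slots and taking empirical means. If $\eta x\ge1$, use no slots and read 0. In both cases at most $2\Lambda/(\eta x)^2$ slots are used.

Put $\varepsilon=(2/\eta)\sqrt{\Lambda A^d/T}$. The protocol has phases $j=d,\dots,1$. At the start of phase $j$ the source has retained a series of copies of $G_j$. It runs $\mathrm{EST}_j(\varepsilon)$ with screening in all of them simultaneously, and retains one surviving branch of each level-$j$ block. After phase 1 a single path remains, which is used until the end. By Lemma 2(b), the phases take at most $4\Lambda A^d/(\eta\varepsilon)^2=T$ slots.

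The schedule is deterministic. So the empirical means of *all* links over the slots of each measurement form an array that is independent of the coins. By Hoeffding's inequality and a union bound, it is admissible with probability at least $1-1/T$. The opposite event contributes at most $2k$ to the regret.

The regret is $k$ times the expected sum of the gaps of the routed paths. Condition on an admissible array and apply Lemma 2(c). The branches already retained contribute an expected gap of $O(d\varepsilon)$ per slot. The gaps inside the copies being measured contribute $O(\Lambda dA^d/\varepsilon)$ in total. Hence

$$R(T)=O\big(kd\sqrt{\Lambda A^dT}\big).$$

By (1), $A^{d/2}\le w^{1/4+\alpha/4}$. Since $\ln n=O(d)$ and $d=O(\ln w)$, the theorem follows. ∎

*Proof of Theorem 3.* Let $s=\lceil\sqrt{D/6}\rceil$. No polynomial of degree less than $s$ approximates the OR of $D$ bits within $1/3$ [11]. By linear programming duality (see [12]), there are distributions $\pi_0,\pi_1$ on $\{0,1\}^D$ that agree on every set of fewer than $s$ coordinates and satisfy

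$$\pi_1(z\ne0)-\pi_0(z\ne0)\ge2/3 .$$

*Step 1: two types of subnetwork.* A link of type 1 is *marked*, and a link of type 0 is not. In a copy of $G_j$ of type $b$, each block independently draws $z\sim\pi_b$. Its branch $c$ is then generated independently with type $z_c$.

Let $Y$ be the largest fraction of marked links on a path across a copy of $G_j$. Let $\Gamma_j$ be its mean under type 1 minus its mean under type 0. We claim that, under both types,

$$\Gamma_j\ge2^{-j},\qquad\sqrt{\operatorname{Var}Y}\le\Gamma_j/(16\sqrt D). \tag{6}$$

This holds for $j=0$. In a level-$j$ block, let $\delta$ be the largest deviation of a branch's $Y$ from the mean for its type. By induction $(\mathbb E\delta^2)^{1/2}\le\Gamma_{j-1}/16$. The maximum over the branches is within $\delta$ of a constant plus $\Gamma_{j-1}\mathbf 1\{z\ne0\}$. So

$$\Gamma_j\ge(2/3-1/8)\Gamma_{j-1}\ge\Gamma_{j-1}/2.$$

The average over $K\ge1024D$ blocks has standard deviation at most $\Gamma_{j-1}/\sqrt K$. This proves (6).

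*Step 2: indistinguishability.* Consider a fixed collection of data from a copy. Its *size* will be either the number of links involved or the number of path traversals that produced it. Suppose that data of size less than $N$ from $G_{j-1}$ have the same law under both types. Then so do data of size less than $sN$ from $G_j$. Indeed, in each block fewer than $s$ branches hold data of size at least $N$. Only their types affect the law, and $\pi_0,\pi_1$ agree on those coordinates. In particular, the marks of fewer than $s^j$ links of $G_j$ have the same law under both types.

*Step 3: the instance.* In each level-$d$ block, choose $c^*$ uniformly and independently from $\{1,2\}$. Give branch $c^*$ type 1 and all other branches type 0. Given the marks, losses are independent signs, with mean $-\beta$ on marked links and mean 0 elsewhere.

To choose $\beta$, let $j_0$ be least with $s^{j_0}\ge\log_2(8n)$, and let $m=(KD)^{j_0}$. Then $j_0=O(\ln d)<d$, and both $m$ and $s^{j_0}$ are $d^{O(1)}$. Put

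$$N_0=\lfloor MT/s^{d-1-j_0}\rfloor+1\le2MT/s^{d-1-j_0},\qquad\beta=\frac1{3m\sqrt{N_0}} .$$

The inequality uses $T\ge\sqrt w\ge s^d$. View each link as holding a stack of samples, the next of which is revealed whenever the link is observed.

*Step 4: noise.* Consider the first $N_0$ samples of all $m$ links of a copy of $G_{j_0}$. Given the marks $z_e$, their density with respect to fair signs is $\prod_e(1+z_e\Upsilon_e)$. Under fair signs the $\Upsilon_e$ are independent, and

$$\mathbb E\Upsilon_e^2=(1+\beta^2)^{N_0}-1\le2\beta^2N_0\le(2m)^{-2}.$$

Expand the product and average over the marks. By Step 2, terms of degree less than $s^{j_0}$ are the same for both types. The total variation distance between the types is therefore at most

$$\tfrac12\sum_{i\ge s^{j_0}}m^i(2m)^{-i}\le1/(8n).$$

By maximal coupling, modify the stacks of each type-1 copy of $G_{j_0}$ so that these samples have exactly the type-0 law. There are at most $n$ such copies, so the probability of any event changes by at most $1/8$.

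*Step 5: regret.* Apply Step 2 to traversals in the modified model. Fewer than $N_0s^{d-1-j_0}$ traversals of a copy of $G_{d-1}$ give data with the same law under both types. The source makes at most $MT$ traversals, which is fewer than that. The probability of a transcript is a factor determined by the protocol times the probability of the revealed stack entries. So the transcript is independent of the indices $c^*$.

In the original model, $I_t$ therefore avoids $c^*$ in a given block with probability at least $3/8$. Its expected gap there is at least

$$\beta\big(\tfrac38\Gamma_{d-1}-2\,\mathbb E\delta\big)\ge\beta\Gamma_{d-1}/4.$$

Averaged over the marks, the regret is at least

$$\tfrac14kT\beta\Gamma_{d-1}\ \ge\ k\,(s/4)^{d/2}\sqrt{T/M}\ \big/\ d^{O(1)}.$$

Finally, $s/4\ge\sqrt D/10\ge D^{1/2-\alpha}$ by (1). Some fixed marking attains the bound. ∎

### C. The Adaptive and Unknown Regimes

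Algorithm 1 needs its sampled branches to be independent of the losses. An adaptive attacker can instead remove the advantage of exactly those links that the source has studied.

Fix a path $P_0$. Let $\mathcal S_\Delta$ be the stochastic instance in which the links of $P_0$ have loss 0 and all other links have loss $\Delta-\xi/2$, with independent fair signs $\xi$.

**Lemma 3.** *Let $0<\beta\le1/2$ and $0\le\Delta\le\beta/64$. Let $N$ be the expected number of observations of links outside $P_0$ that a protocol makes under $\mathcal S_\Delta$. If $\beta^2N\le n/256$, then some adaptive attacker forces regret at least $\beta kT/64$.*

*Proof.* The attacker draws independent fair signs $\zeta_e$ for all links. It keeps numbers $m_e$, initially 0. It generates losses as in $\mathcal S_\Delta$, except that the sign $\xi_e$ has mean $\beta(\zeta_e-m_e)$. When $e\notin P_0$ is observed, it updates

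$$m_e\leftarrow m_e+\beta\xi_e(1-m_e^2).$$

By Bayes' rule and induction, given the source's history the $\zeta_e$ are independent with means $m_e$. Given that history, the next signs $\xi_e$ are thus independent and fair. So the source's history has the same law as under $\mathcal S_\Delta$, and its expected loss is nonnegative.

Each $m_e$ is a martingale that moves only when $e$ is observed, and then by at most $\beta$. By the Cauchy–Schwarz inequality, in every slot

$$\sum_{e\notin P_0}\mathbb E|m_e|\le\beta\sqrt{nN}\le n/16 .$$

Let $f_e=(\zeta_e-\bar\zeta)/2$, where $\bar\zeta$ is the average sign in the level-1 block of $e$. Then $|f_e|\le1$, and the $f_e$ sum to zero in each such block. Hence $(1+f_e)/w$ is a unit flow, and so a mixture of paths. Also,

$$\mathbb E[(1+f_e)(\zeta_e-m_e)]\ge\tfrac12(1-1/D)-\mathbb E|m_e|\ge\tfrac14-\mathbb E|m_e| .$$

At least $n/2$ links lie outside $P_0$. The expected loss of this flow in each slot is therefore at most

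$$k\Delta-\frac{\beta}{2w}\Big(\frac n8-\frac n{16}\Big)\le-\frac{\beta k}{64}.$$

The flow depends only on $\zeta$. Some fixed $\zeta$ and some fixed path therefore give the stated regret. ∎

*Proof of Theorem 1.* We have $N\le MkT$. Apply Lemma 3 with $\Delta=0$ and $\beta=\frac1{16}\min\{1,\sqrt{w/(MT)}\}$. ∎

*Proof of Theorem 4.* Take $\beta=\min\{1/2,\ 2^{-14}n/R_s\}$ and $\Delta=\beta/64$. Since $M=1$, the regret under $\mathcal S_\Delta$ equals $\Delta N$. So $\beta^2N\le64\beta R_s\le n/256$, and Lemma 3 applies. ∎

## VII. Proofs for Oblivious Attack

Fix the loss sequence. A randomized oblivious attacker is handled by conditioning on it.

### A. Monitoring the Branches

**Lemma 4.** *Let $0<\kappa\le1$. There is a scheme that sends a probe in each slot with probability $\kappa$ and defines numbers $\hat V_c(I)$ for all branches and all intervals, with three properties.*

*(a) The numbers are independent of the routing coins.*

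*(b) $\hat V_c(I)$ can be computed at the end of $I$ if the block of $c$ was on the route throughout $I$.*

*(c) With probability at least $1-1/T$, all of them satisfy (2) with $\sigma=C\sqrt{dA^d/\kappa}\,\ln(nT)$.*

*Proof.* Use Algorithm 1 without screening. Its measured paths then depend only on its coins, and its precisions are fixed multiples of $\varepsilon$. It makes at most $(D+r)^d\le n$ measurements. Call a choice of its coins a *design*. For every branch in the network, draw $b$ independent designs in advance, where $b$ is odd and is a large multiple of $\ln(nT)$.

Independently for each slot, with probability $\kappa$, draw a label $(j,c,u,i)$. The triple $(j,c,u)$ is uniform on $[d]\times[D]\times[b]$. The index $i$ is a measurement of $\mathrm{EST}_{j-1}$, drawn with probability proportional to $x_i^{-2}$.

The probe makes the same choices as the route in all blocks above level $j$. In each level-$j$ block that it meets, it takes branch $c$ and follows the $i$th path of that branch's $u$th design. By Lemma 2(b), the probability $\pi$ of this label satisfies

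$$\pi\ge\frac{\kappa\,(\varepsilon/x_i)^2}{dDbA^d}.$$

For an interval $I$, put $\mu=|I|^{-1}\sum_{t\in I}\ell_t$ and $\varepsilon=\sigma/(2\sqrt{|I|})$. For each label and every link $e$, define the reading

$$\frac1{\pi|I|}\sum_{t\in I}\ell_t(e)\,\mathbf 1\{\text{slot $t$ has this label}\}.$$

If $\eta x_i\ge1$, use 0 instead. Let $\hat V_c(I)$ be $|I|$ times the median output of $\mathrm{EST}_{j-1}(\varepsilon)$ over the $b$ designs of the branch, each run on its own readings. Properties (a) and (b) hold by construction.

By Bernstein's inequality, a reading errs by more than $\eta x_i$ with probability at most

$$2\exp\Big(-\frac{\pi|I|\eta^2x_i^2}3\Big)\le2\exp\Big(-\frac{\kappa\eta^2\sigma^2}{12\,dDbA^d}\Big).$$

The number of readings is polynomial in $nT$. For large $C$, all are accurate with probability at least $1-1/(2T)$.

The readings are independent of the designs. Condition on accurate readings, so that all arrays are admissible. By Lemma 2(a), each median errs by more than $2\varepsilon$ with probability at most $2^bq^{b/2}\le8^{-b/2}$. A union bound over at most $2n$ branches and $T^2$ intervals proves (c). ∎

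### B. Routing with Restarts

**Lemma 5.** *Let the $\hat V_c(I)$ be fixed numbers satisfying (2). Run $\mathrm{ROUTE}(j,h)$, with $j\ge1$, on a fixed interval $I$ of at most $L^{2h}$ slots, whose end it need not know. Its expected total loss per hop is at most $V(I)+B_{j,h}$.*

*Proof.* We use induction on $h$, for all $j$. For $h=0$ the regret is at most $2\le B_{j,0}$. Let $h\ge1$ and put

$$B=B_{j,h-1},\qquad B'=B_{j-1,h-1}=\frac B{14L^2},\qquad \delta=\sigma L^{h-1}\le B'.$$

Every estimate within a period has error at most $\delta$, and $2\delta+2\le B$. The functions $V_c$ and $V$ are superadditive over adjacent intervals, because a minimum of sums is at least the sum of the minima. If the last period is cut short by the end of $I$, define its quantities on the shortened period.

*Step 1: legs.* Fix a period $P$ and a branch $c$, and write $m=m_c$. Adding one slot to an interval changes $V_c-V$ by at most 2. So every full leg $J$ satisfies

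$$2B\le V_c(J)-V(J)\le4B .$$

The upper bound also holds on the final leg if $m<L$.

Define $X_c$ like $\hat X_c$, with true values in place of estimates. Superadditivity gives

$$X_c\le V_c(P)-V(P),\qquad X_c\le4B(m+1).$$

Since $|\hat X_c-X_c|\le3L\delta$, the clipped number satisfies

$$X_c-3L\delta\le\lambda_c\le V_c(P)-V(P)+3L\delta . \tag{7}$$

*Step 2: one period.* Suppose that $c$ and $S$ are drawn. The legs are fixed intervals, so the induction hypothesis applies to each restarted run.

- Each of the first $S$ legs costs at most $V_c(J)+B'$.
- Each later full leg costs at most $V(J)+B\le V_c(J)-B$.
- If $S\le m$, the final leg costs at most $V(J)+B$.

The expected loss in the period is thus at most

$$V(P)+X_c+LB'+B\,(1-m+S)\,\mathbf 1\{S\le m\}.$$

The average of the last term over $S$ is

$$\frac BL\cdot\frac{3m-m^2}2\ \le\ \frac BL\Big(5-\frac{(m+1)^2}4\Big)\ \le\ \frac{5B}L-\frac{\lambda_c^2}{64LB}.$$

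Put $\nu=1/(32LB)$. By (7), the expected loss given $c$ is at most

$$V(P)+\lambda_c-\frac\nu2\lambda_c^2+\frac{5B}L+LB'+3L\delta . \tag{8}$$

*Step 3: all periods.* Let $p_c$ be the probability of drawing $c$ in a period. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the usual Hedge bound

$$\sum_P\sum_cp_c\Big(\lambda_c-\frac\nu2\lambda_c^2\Big)\le\sum_P\lambda_{c^*}+\frac{\ln D}\nu$$

for every branch $c^*$. The negative quadratic term in (8) is exactly what this bound needs.

Choose $c^*$ with $V_{c^*}(I)=V(I)$. Sum (8) over the at most $L^2$ periods, and use (7) and superadditivity. The expected loss is at most

$$V(I)+(32\ln D+5)LB+L^3(B'+6\delta)\ \le\ V(I)+\frac{gB}2+\frac{LB}2 .$$

This is at most $V(I)+gB=V(I)+B_{j,h}$. ∎

*Proof of Theorem 5.* Let $h$ be least with $L^{2h}\ge T$. Run $\mathrm{ROUTE}(d,h)$ in each level-$d$ block, with the probes of Lemma 4. A block is on the route whenever Algorithm 2 runs on it, so every estimate it uses is available.

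Condition on the labels and designs. If (2) holds, Lemma 5 bounds the regret of the route by $kB_{d,h}$. The opposite event contributes at most $2k$. Since $g\le L^{1+\alpha}$, we have $g^h\le(L^2T)^{1/2+\alpha/2}$. By (1),

$$A^{d/2}(14L^2)^d\le w^{1/4+3\alpha/4}.$$

Absorbing the logarithms, the regret of the route is at most

$$C\,k\,w^{1/4+\alpha}\,T^{1/2+\alpha}/\sqrt\kappa .$$

For $M=2$, take $\kappa=1$.

For $M=1$, maintain the route internally, and send the packet along the probe path in the probing slots. Algorithm 2 uses no other observations. This adds at most $2\kappa kT$ to the regret. Taking $\kappa=(\sqrt w/T)^{1/3}\le1$ gives the second bound. ∎

## VIII. Conclusion and Future Work

On a fixed network, the regime can change the optimal regret by a power of the network size. On recursive diamond networks the effective number of alternatives is $w$ under adaptive attack and about $\sqrt w$ with stochastic links. With one extra probe it is also about $\sqrt w$ under oblivious attack. Without extra probes, a protocol cannot be near minimax optimal in all regimes at once.

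Three limitations remain. First, our $K$ is very large compared with $D$, so the gap is a small power of $n$. Second, for oblivious attack without extra probes, our bound improves on $\sqrt{knT}$ only for $T\le w^{2-O(\alpha)}$, and we do not know the optimal rate. Third, we have not determined the stochastic minimax regret of an arbitrary network. The proofs suggest that it depends on how well the shortest path length can be approximated by polynomials whose monomials are covered by few paths.
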